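# Classifying Many Overlapping Classes from Few

Claude

*Autonomous unpublished manuscript*

**Keywords:** classification, inductive inference, mind changes, closedness

**Abstract.** Suppose that every choice of at most $r$ out of $k$ classes of recursive functions can be classified with at most $c$ mind changes. We ask how many mind changes are needed, in the worst case, to classify all $k$ classes. For disjoint classes and for multi-classification, $r=c+2$ already guarantees the bound $c$. For ordinary classification of overlapping classes and $c\ge1$, no value of $r$ does. For fixed $r$ and $c$ we prove that the cost is at least $k-1$ if $2\le r\le c+1$, is $\Theta(\log k)$ if $c+2\le r<2^{c+1}$, and is bounded independently of $k$ if $r\ge2^{c+1}$. If $r\ge2^{8(c+1)^2}$ and $k$ is sufficiently large, the cost is exactly $c(c+3)/2$. The upper bounds hold for arbitrary classes of recursive functions, and the lower bounds are attained by classes of predicates.

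## 1. Introduction

A classification machine reads the graph of a function and has to converge to the name of a class containing it. Smith, Wiehagen and Zeugmann (1997), extending Wiehagen and Smith (1995), measured the difficulty of this task by the number of mind changes. They exhibited two sources of difficulty. There are $k$ classes that require $k-1$ mind changes (their Theorem 8), and already two classes may require any prescribed number (their Theorem 9). They also allowed the classes to overlap, as diagnoses do when a patient has several diseases. Then *classification* asks for one correct class, whereas *multi-classification* asks for all of them.

Both lower bounds have small witnesses. Whenever $c$ mind changes are insufficient in these examples, they are insufficient for at most $c+2$ of the classes. The present paper determines how far such lower bounds can be pushed when small witnesses are forbidden. Suppose that every short list of classes has its own classifier, which is responsible only for functions in the listed classes and may name only these classes. If each of these classifiers makes at most $c$ mind changes, how hard can the whole problem be?

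The closest earlier work concerns learning. Apsītis et al. (1992) proved that a finite union of classes is learnable with $c$ mind changes whenever every union of at most $2^{c+2}-1$ of them is. Such *closedness* properties were studied systematically by Apsītis et al. (2001). There the hypotheses are programs, whichever classes are united. Classification itself has been investigated further (cf. Gasarch et al. (1998), Stephan (2001), and Case et al. (2004)), but we know of no earlier bound for overlapping classes that is independent of their number.

Let $F(k,r,c)$ be the worst-case number of mind changes needed for $k$ classes, given that every choice of at most $r$ of them needs at most $c$. Our results have three parts.

Firstly, disjoint classes behave as the results on learning suggest, and so does multi-classification. If every choice of at most $c+2$ classes needs at most $c$ mind changes, then so does the whole tuple (cf. Theorem 1). This is elementary and serves as a point of comparison.

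Secondly, classification of overlapping classes has a sharp threshold at $r=2^{c+1}$. For fixed $r$ and $c$ we obtain the following.

| Size of the subtuples | $F(k,r,c)$ | Theorems |
|---|---|---|
| $2\le r\le c+1$ | at least $k-1$, at most polynomial in $k$ | 3 |
| $c+2\le r<2^{c+1}$ | $\Theta(\log k)$ | 4, 7 |
| $r\ge 2^{c+1}$ | bounded by a function of $c$ | 9 |

Smith, Wiehagen and Zeugmann (1997, Theorem 17) reduce multi-classification to classification with exponentially many classes. In our problem the exponential appears on the other side. A bound independent of $k$ requires subtuples of size $c+2$ when all correct answers are wanted, and of size $2^{c+1}$ when only one is.

Thirdly, for $c\ge1$ some loss remains however large the subtuples are, and we determine it (cf. Theorems 11 and 13):
$$\max_k F(k,r,c)=\frac{c(c+3)}2\qquad\text{for all } r\ge 2^{8(c+1)^2}.$$
Thus $d=c+1$ guesses for the subtuples turn into exactly $1+2+\dots+d$ guesses for the whole tuple.

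Several tools are borrowed. Labelled trees are a standard description of mind changes for partitions (cf. Hertling (1996) and Selivanov (2004)). The logarithmic lower bound uses the halving method of Barzdin and Freivalds (1972). The quadratic lower bound uses digraphs that Anbalagan et al. (2015) constructed from a theorem of Haight (1973). The upper bounds combine the counting argument behind sample compression (cf. Littlestone and Warmuth (1986)) with a minimax argument like those for maximal and stable lotteries (cf. Fishburn (1984) and Cheng et al. (2019)). In form, Theorem 9 resembles the finiteness principles for Lipschitz selection (cf. Fefferman and Shvartsman (2018)), which we do not use.

## 2. Technical Preliminaries

Let $\mathbb N=\{0,1,2,\dots\}$ and $[k]=\{0,\dots,k-1\}$. We write $\mathcal R$ for the recursive functions and $\mathcal R_{0,1}$ for the recursive predicates, i.e., the $\{0,1\}$ valued members of $\mathcal R$. The initial segment $f(0),\dots,f(n)$ is denoted by $f^n$, and functions are identified with their sequences of values. Two sets *meet* if their intersection is nonempty. Throughout, $k,r\ge2$ and $c\in\mathbb N$.

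A *classification machine* (abbr. CM) is an algorithm that reads $f(0),f(1),\dots$ and outputs hypotheses. It may delay its first hypothesis. A *mind change* occurs when two consecutive hypotheses differ. The following notions are those of Smith, Wiehagen and Zeugmann (1997), with a mind change bound added in (2).

**Definition 1.** *Let $S_0,\dots,S_{k-1}\subseteq\mathcal R$, let $S$ be their union, and let $A(f)=\{i\mid f\in S_i\}$.*

(1) *$(S_0,\dots,S_{k-1})\in CL^c$ iff some CM with hypotheses in $[k]$ converges on every $f\in S$ to an element of $A(f)$ with at most $c$ mind changes.*

(2) *$(S_0,\dots,S_{k-1})\in \textit{Multi-CL}^c$ iff some CM whose hypotheses are subsets of $[k]$ converges on every $f\in S$ to $A(f)$ with at most $c$ mind changes.*

The elements of $[k]$ are called *labels*. A *subtuple* $(S_i)_{i\in R}$ keeps its labels. Hence a CM for it uses labels from $R$ only and has to succeed on $\bigcup_{i\in R}S_i$ only. A subtuple with one component is handled by a constant machine.

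**Definition 2.** *A tuple is $r$-wise in $CL^c$ iff all its subtuples with at most $r$ components are in $CL^c$, and likewise for $\textit{Multi-CL}^c$. Let $F(k,r,c)$ be the least $m$ such that every $k$-tuple of subsets of $\mathcal R$ that is $r$-wise in $CL^c$ belongs to $CL^m$.*

Theorem 3 will show that such an $m$ exists. Clearly, $F$ is nonincreasing in $r$.

We assume that the machine $M_R$ for a subtuple is *normalized*. This means that $M_R(f^n)$ is always defined, equals "?" until the first hypothesis and an admissible hypothesis from then on, and that $M_R$ makes at most $c$ mind changes on every input. To achieve this, simulate $n$ steps of the given machine on $f^n$ and output its latest hypothesis. Inadmissible hypotheses and all mind changes after the $c$-th are ignored.

## 3. Multi-Classification and Disjoint Classes

We begin with the problems in which the correct answer is unique.

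**Theorem 1.**

(1) *Every tuple that is $(c+2)$-wise in $\textit{Multi-CL}^c$ is in $\textit{Multi-CL}^c$.*

(2) *Every tuple of pairwise disjoint classes that is $(c+2)$-wise in $CL^c$ is in $CL^c$.*

(3) *For every $k$ there are $k$ pairwise disjoint classes of predicates that are $(c+1)$-wise in $CL^c$ but not in $CL^{k-2}$.*

*Proof.* We need the following observation.

*Claim.* Let $A_0,\dots,A_t$ be nonempty sets with $A_{i-1}\ne A_i$ for $1\le i\le t$. Then some set $R$ with $|R|\le t+1$ meets all of them and satisfies $R\cap A_{i-1}\ne R\cap A_i$ for $1\le i\le t$.

Start with an element of $A_0$, and suppose that $R$ works for $A_0,\dots,A_{i-1}$. If $R$ meets $A_i$, add an element of the symmetric difference of $A_{i-1}$ and $A_i$. Otherwise $R$ already contains an element of $A_{i-1}\setminus A_i$, and we add an element of $A_i$. This proves the claim.

For (1), call a nonempty $A\subseteq[k]$ *confirmed* at $f^n$ if $M_R(f^n)=A\cap R$ for all $R$ that meet $A$ and have at most $c+2$ elements. By the claim with $t=1$, at most one set is confirmed at a time. Let $M$ output the most recently confirmed set. The set $A(f)$ is confirmed for almost all $n$, so $M$ converges correctly. If $M$ made $c+1$ mind changes, the claim with $t=c+1$ would yield an $M_R$ making $c+1$ mind changes.

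For disjoint classes, classification and multi-classification coincide. This gives (2).

For (3), let $S_i$ consist of the predicates with exactly $i$ ones for $i<k-1$, and let $S_{k-1}$ contain the remaining predicates. This tuple is not in $CL^{k-2}$ (cf. Smith, Wiehagen and Zeugmann (1997), Theorem 8). A CM for the subtuple $R$ counts the number $j$ of ones seen and outputs $\min\{j,k-1\}$ whenever this number is in $R$. It makes at most $|R|-1$ mind changes. ☒

## 4. Classification versus Finite Trees

Next we reduce the determination of $F$ to a finite problem. Call $R\subseteq[k]$ *small* if $1\le|R|\le r$.

A *state* is a pair $(A,g)$, where $A\subseteq[k]$ is nonempty and $g$ assigns an element $g(R)\in R\cap A$ to every small $R$ that meets $A$. For the other small sets, $g(R)$ is undefined. One may think of $A$ as the labels that currently appear correct, and of $g(R)$ as the hypothesis of $M_R$.

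Given a sequence of states and a small $R$, list the defined values $g(R)$ in order. The number of *changes* of $R$ is the number of adjacent unequal entries in this list. The sequence is *legal* if every small set has at most $c$ changes.

**Definition 3.** *An $(r,c)$-tree of depth $m$ over $[k]$ is a tree of strings over $[k]$ of length at most $m$, rooted at the empty string, in which every node $v$ carries a state $(A_v,g_v)$ and*

(1) *if $|v|<m$, then the children of $v$ are the strings $vx$ with $x\in A_v$, and $x\notin A_{vx}$ for each of them,*

(2) *the sequence of states along every path from the root is legal.*

A tree can be truncated to any smaller depth. A tree over a label set $\Lambda$ is also a tree over any larger label set, by using $g_v(R\cap\Lambda)$.

We write $v\preceq w$ if $v$ is a prefix of $w$. A node $w$ is *within $t$ of $v$* if $v\preceq w$ and $|w|\le|v|+t$. Let $\mathrm{ch}_v(R)$ be the number of changes of $R$ on the path from the root to $v$, including $v$. We shall repeatedly use the following fact:
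$$\text{if } v\preceq w \text{ and } g_v(R),\,g_w(R) \text{ are defined and different, then } \mathrm{ch}_w(R)>\mathrm{ch}_v(R).\tag{$*$}$$

**Theorem 2.**

(1) *If there is no $(r,c)$-tree of depth $m+1$ over $[k]$, then $F(k,r,c)\le m$.*

(2) *If there is one of depth $m\ge1$, then there are classes $S_0,\dots,S_{k-1}$ with union $\mathcal R_{0,1}$ that are $r$-wise in $CL^c$ but not in $CL^{m-1}$.*

*Hence $F(k,r,c)$ is the largest depth of an $(r,c)$-tree over $[k]$.*

*Proof.* (1) Call every nonempty legal sequence *$0$-strong*. A legal sequence $H$ with last state $(A,g)$ is *$(i+1)$-strong* if for every $x\in A$ there is a state $(A',g')$ with $x\notin A'$ such that $H$ followed by $(A',g')$ is legal and $i$-strong. These properties are decidable, since there are finitely many states. No sequence of length one is $(m+1)$-strong, because it would unfold into a tree of depth $m+1$.

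Let a tuple be $r$-wise in $CL^c$, with normalized machines $M_R$. Call a nonempty set $A$ *supported* at $f^n$ if $M_R(f^n)\in A$ for every small $R$ that meets $A$. Any two supported sets $A,B$ are comparable under inclusion. Indeed, $a\in A\setminus B$ and $b\in B\setminus A$ would give $M_{\{a,b\}}(f^n)\in\{a,b\}\cap A\cap B=\emptyset$.

The desired CM $M$ maintains a sequence $H$ of states, initially empty. On input $f^n$ it does nothing if no set is supported. Otherwise let $A$ be the least supported set. If $M$ has no hypothesis yet, or if its hypothesis is outside $A$, then it appends the state $(A,\,R\mapsto M_R(f^n))$ to $H$ and chooses a new hypothesis $x\in A$ as described below. Since the $M_R$ are normalized, $H$ is always legal.

The choice maintains the following invariant: when $H$ has $t+1$ states, it is not $(m+1-t)$-strong. This holds for $t=0$. If it holds for some $t\le m$, then there is an $x\in A$ such that no legal extension of $H$ by a state omitting $x$ is $(m-t)$-strong. The machine chooses the least such $x$, and so the invariant is preserved. It cannot hold for $t=m+1$. Therefore $M$ makes at most $m$ mind changes.

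Let $f$ be in the union of the classes. All values $M_R(f^n)$ are eventually constant, and then $A(f)$ is supported. Thus the least supported set is eventually a fixed subset of $A(f)$, and $M$ converges to one of its elements.

(2) Let a predicate $f$ move a token down the tree, starting at the root. When $f(n)$ is read, let $v$ be the current node and $x=n\bmod k$. If $f(n)=1$, $|v|<m$ and $x\in A_v$, the token moves to $vx$. Otherwise it stays. Let $v(f)$ be its final position, and set
$$S_i=\{f\in\mathcal R_{0,1}\mid i\in A_{v(f)}\}.$$
These classes cover $\mathcal R_{0,1}$. For a small $R$, output $g_v(R)$ for the last visited node $v$ at which this value is defined. This classifies the subtuple $R$ with at most $c$ mind changes.

Now let $M$ classify the whole tuple, and let the string $\sigma$ lead the token to $v$. On $\sigma0^\infty$, the machine converges to some $x\in A_v$. If $|v|<m$, choose $n$ with $M(\sigma0^n)=x$ and $|\sigma|+n\equiv x\pmod k$. Then $\sigma0^n1$ leads to $vx$, where $x$ is incorrect. Starting at the root and repeating this step, we force $m$ mind changes. ☒

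*Remark.* The same function $F$ governs the classification of languages from positive data. The proof of (1) uses only that all machines read the same data. For (2), let $L_v$ be the set of prefixes of $v$ and $S_i=\{L_v\mid i\in A_v\}$. The machine for $R$ outputs $g_v(R)$, when defined, for the longest node $v$ seen so far. To force mind changes, repeat $v$ until a hypothesis $x\in A_v$ appears, and then present $vx$.

## 5. Subtuples with Fewer than $2^{c+1}$ Classes

**Theorem 3.** *For all $r\ge2$ we have $F(k,r,c)<k\bigl(c\binom k2+1\bigr)$. If $r\le c+1$, then $F(k,r,c)\ge k-1$.*

*Proof.* The lower bound is Theorem 1(3). For the upper bound, consider a path in an $(r,c)$-tree. At each step from $v$ to $vx$, either $A_{vx}$ is a proper subset of $A_v$ or the two sets are incomparable. In the second case some pair of labels has a change. So there are at most $c\binom k2$ steps of the second kind. They cut the path into pieces having at most $k$ nodes each. ☒

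With disjoint classes, the dependence on $k$ ends at $r=c+2$. With overlapping classes it persists much longer.

**Theorem 4.** *If $r<2^{c+1}$, then $F(k,r,c)\ge\lfloor\log_2k\rfloor$.*

*Proof.* Let $m=\lfloor\log_2k\rfloor$ and use the labels $\{0,1\}^m$. To each node $v$ we attach a binary string $\sigma_v$ of length $|v|$, and $A_v$ is the set of labels beginning with $\sigma_v$. For $x\in A_v$, let $\sigma_{vx}$ be the one-bit extension of $\sigma_v$ that is not a prefix of $x$.

If $R$ meets $A_v$, obtain $g_v(R)$ by extending $\sigma_v$ bit by bit. Always take the bit that retains more members of $R$, and take $0$ in case of a tie.

If $g_v(R)\in A_{vx}$, then $g_{vx}(R)=g_v(R)$. Otherwise $|R\cap A_{vx}|\le|R\cap A_v|/2$. The sets $A_v$ decrease along a path, so $j$ changes of $R$ imply $2^j\le|R|<2^{c+1}$. Hence this is an $(r,c)$-tree of depth $m$. ☒

All remaining upper bounds rest on one operation: descending to a node that avoids most of a given distribution. In the next two lemmas, an $(r,c)$-tree of depth $m$ is fixed.

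**Lemma 5.** *Let $R$ be small and meet $A_v$, let $\mathrm{ch}_v(R)\ge j$, and let $|v|+c+1-j\le m$. Then there is a string $u$ over $R$ with $|u|\le c+1-j$ such that $vu$ is a node and $R\cap A_{vu}=\emptyset$.*

*Proof.* Start at $v$. As long as $R$ meets the set of the current node $w$, pass to the child $wx$ with $x=g_w(R)$. If $R$ also meets $A_{wx}$, then $g_{wx}(R)\ne x$, and $R$ has a further change. This can happen at most $c-j$ times. ☒

Put $\delta=(c+2)^{-(c+2)}$ and, for $0<\varepsilon<1$,
$$L(\varepsilon)=(c+1)\left\lceil\frac{c+2}{(\delta\varepsilon)^2}\right\rceil .$$

**Lemma 6.** *Let $r\ge c+2$, let $p$ be a probability distribution on $[k]$, and let $|v|+L(\varepsilon)\le m$. Then some node $w$ within $L(\varepsilon)$ of $v$ satisfies $p(A_w)\le\varepsilon$.*

*Proof.* We first remove a fixed fraction of the probability.

*Claim.* If $|u|+c+1\le m$ and $q$ is a distribution on $A_u$, then some node $u'$ within $c+1$ of $u$ satisfies $q(A_{u'})\le1-\delta$.

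Draw $X_1,\dots,X_{c+2}$ independently from $q$, and apply Lemma 5 with $j=0$ to the set of labels drawn. For every outcome there is an index sequence $(i_1,\dots,i_t)$ with $t\le c+1$ such that $uX_{i_1}\cdots X_{i_t}$ is a node whose set contains none of the $X_i$. There are fewer than $1/\delta$ index sequences. So one of them has this property with probability at least $\delta$.

Choose an index $i$ that does not occur in this sequence. The label $X_i$ is independent of $X_{i_1},\dots,X_{i_t}$. Hence some values of the latter determine a node $u'$ with $\Pr[X_i\notin A_{u'}]\ge\delta$. This proves the claim.

Suppose now that $p(A_w)>\varepsilon$ for all $w$ within $L(\varepsilon)$ of $v$. Let $s=L(\varepsilon)/(c+1)$ and $w_0=v$. For $i<s$, obtain $w_{i+1}$ from the claim, applied to $w_i$ and to $p$ conditioned on $A_{w_i}$. Write
$$B_i=A_{w_i},\qquad a_i=p(B_i\setminus B_{i+1}),\qquad b_i=p(B_{i+1}\setminus B_i).$$
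Then $a_i\ge\delta\varepsilon$, and $\sum_{i<s}(a_i-b_i)=p(B_0)-p(B_s)\le1$. Consequently,
$$\sum_{i<s}a_ib_i\ \ge\ \delta\varepsilon\,(s\delta\varepsilon-1)\ \ge\ c+1 .$$

Draw $Y$ and $Z$ independently from $p$. The sum on the left is the expected number of $i$ with $Y\in B_i\setminus B_{i+1}$ and $Z\in B_{i+1}\setminus B_i$. For each such $i$, the pair $\{Y,Z\}$ has the value $Y$ at $w_i$ and the different value $Z$ at $w_{i+1}$. By $(*)$ there are never more than $c$ such $i$, a contradiction. ☒

**Theorem 7.** *If $r\ge c+2$, then $F(k,r,c)\le C\log_2 k$, where $C$ depends only on $c$.*

*Proof.* Fix an $(r,c)$-tree. Let $\eta=1/(2c+4)$ and $\ell(v)=\lfloor\log_2|A_v|\rfloor$. A *chain* is a sequence of nodes $u_1\preceq\dots\preceq u_i$ such that for all $a<b$,
$$\ell(u_a)\le\ell(u_b)\qquad\text{and}\qquad|A_{u_a}\cap A_{u_b}|\le\eta\,|A_{u_a}| .$$

*Claim.* No chain has $c+2$ nodes.

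For $a<b$ we have $|A_{u_a}|<2|A_{u_b}|$. So the intersection of two sets of a chain is at most a $1/(c+2)$ fraction of either. In a chain with $c+2$ nodes, each set therefore has an element lying in no other. These $c+2$ elements form a small set with $c+1$ changes. This proves the claim.

Let $\varepsilon=\eta/(c+1)^2$ and $T=(c+1)(\lfloor\log_2k\rfloor+1)$. Suppose that the depth is at least $T\cdot L(\varepsilon)$. We descend the tree and, as in patience sorting, maintain chains $C_1,\dots,C_s$ on the path travelled, where $C_i$ has $i$ nodes. Initially $s=1$ and $C_1$ consists of the root. Let $C_0$ be empty.

By the claim, $s\le c+1$, so the chains contain at most $(c+1)^2$ nodes. In one round, let $p$ be the average of the uniform distributions on the sets $A_u$ of these nodes. Use Lemma 6 to descend from the current node to a node $w$ with $p(A_w)\le\varepsilon$. Then $|A_u\cap A_w|\le\eta|A_u|$ for every node $u$ of every chain.

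Take the largest $i\le s$ such that $i=0$ or the last node $u$ of $C_i$ satisfies $\ell(u)\le\ell(w)$. Let the new $C_{i+1}$ be $C_i$ followed by $w$, increasing $s$ if $i=s$. This is a chain.

Whenever an existing $C_{i+1}$ is replaced, the value of $\ell$ at its last node strictly decreases, by the choice of $i$. Hence there are at most $T$ assignments to $C_1,\dots,C_{c+1}$ in total. But the depth permits $T$ rounds after the initial assignment. This contradiction gives $F(k,r,c)<T\cdot L(\varepsilon)$. ☒

## 6. Subtuples with at Least $2^{c+1}$ Classes

We now show that Theorem 4 cannot be extended to $r=2^{c+1}$. We have to find a small set with $c+1$ changes in any sufficiently deep tree. The difficulty is that adding labels to a set may destroy the changes it has already made. We therefore build a random set whose changes survive, with positive probability, every possible later addition of a few labels. Again an $(r,c)$-tree is fixed.

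**Definition 4.** *Let $j\ge0$, $n\ge1$ and $2^jn\le r$. A $(j,n)$-padding at the node $v$ is a random set $P\subseteq[k]$ such that*

(1) *always $|P|\le(2^j-1)n$,*

(2) *$\Pr[\mathrm{ch}_v(U\cup P)\ge j]\ge4^{-j}$ for every fixed $U$ that meets $A_v$ and has at most $n$ elements.*

The empty set is a $(0,n)$-padding at the root for every $n\le r$. By legality, no node has a $(c+1,1)$-padding. The next lemma gains one change at the price of halving $n$.

**Lemma 8.** *Suppose that $v$ has a $(j,2n)$-padding. Then there is a random set $Q$ such that*

(1) *$Q$ always meets $A_v$ and has at most $(2^{j+1}-1)n$ elements,*

(2) *$Q$ is a $(j+1,n)$-padding at every node $w\succeq v$ with $\Pr[Q\cap A_w\ne\emptyset]\le4^{-j-1}$.*

*Proof.* Let $P$ be the given padding. Let $\mathcal U$ be the family of nonempty sets of at most $n$ labels, and let $\mathcal V$ consist of those that meet $A_v$. For $V\in\mathcal V$ and $U\in\mathcal U$, the set $R=U\cup V\cup P$ meets $A_v$ and has at most $2^{j+1}n\le r$ elements. Define
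$$a(V,U)=\Pr\bigl[\mathrm{ch}_v(R)\ge j\ \text{ and }\ g_v(R)\in V\cup P\bigr].$$
The first of the two events has probability at least $4^{-j}$, since $P$ is a $(j,2n)$-padding.

*Case 1.* $U\notin\mathcal V$. Then $g_v(R)\notin U$, and so $a(V,U)\ge4^{-j}$.

*Case 2.* $U\in\mathcal V$. The set $R$ is symmetric in $U$ and $V$, and $g_v(R)$ lies in $V\cup P$ or in $U\cup P$. Thus $a(V,U)+a(U,V)\ge4^{-j}$.

Let $\rho$ be any distribution on $\mathcal U$. Draw $U$ from $\rho$. Draw $V$ independently from $\rho$ conditioned on $\mathcal V$, or arbitrarily from $\mathcal V$ if $\rho(\mathcal V)=0$. Given $U\in\mathcal V$, the sets $U$ and $V$ are independent and identically distributed. So the two cases yield $\mathbb E\,a(V,U)\ge4^{-j}/2$.

By the minimax theorem for finite zero-sum games, there is a single distribution $\pi$ on $\mathcal V$ such that
$$\mathbb E_{V\sim\pi}\,a(V,U)\ge4^{-j}/2\qquad\text{for all }U\in\mathcal U .$$
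Draw $V$ from $\pi$ independently of $P$, and let $Q=V\cup P$. Assertion (1) follows.

Let $w$ be as in (2), and let $U\in\mathcal U$ meet $A_w$. With probability at least $4^{-j}/2-4^{-j-1}=4^{-j-1}$ we have
$$\mathrm{ch}_v(U\cup Q)\ge j,\qquad g_v(U\cup Q)\in Q,\qquad Q\cap A_w=\emptyset .$$
In this event $g_w(U\cup Q)$ is defined and lies in $A_w$, so it differs from $g_v(U\cup Q)$. By $(*)$, $\mathrm{ch}_w(U\cup Q)\ge j+1$. ☒

**Theorem 9.** *If $r\ge2^{c+1}$, then for all $k$,*
$$F(k,r,c)<(c+1)^2\,64^{c+1}(c+2)^{2c+5}.$$

*Proof.* Let $d=c+1$ and $L=L(8^{-d})$. The stated bound equals $dL$. Suppose that there is an $(r,c)$-tree of depth $dL$. For $j=0,\dots,d$ we find a node $v_j$ with $|v_j|\le jL$ that has a $(j,2^{d-j})$-padding. For $j=d$ this is a contradiction.

Let $v_0$ be the root. Given $v_j$ with $j<d$, take $Q$ from Lemma 8 with $n=2^{d-j-1}$. Then $1\le|Q|\le2^d$. Let $p$ be the distribution obtained by drawing $Q$ and then a uniform element of $Q$. Lemma 6 provides a node $w$ within $L$ of $v_j$ with $p(A_w)\le8^{-d}$. Therefore
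$$\Pr[Q\cap A_w\neq\emptyset]\le2^dp(A_w)\le4^{-d}\le4^{-j-1},$$
and we may take $v_{j+1}=w$. ☒

By Theorems 4 and 9, $F(k,r,c)$ is bounded in $k$ if and only if $r\ge2^{c+1}$.

## 7. The Exact Number of Mind Changes for Large Subtuples

In view of Theorem 1 and of the closedness results for learning, one might expect the bound to fall to $c$ as $r$ grows. We show that it falls to $c(c+3)/2$ and no further.

A vertex $u$ of a digraph *dominates* a set of vertices if there is an arc from $u$ to each of them. Loops count as cycles of length one. We use the following result of Anbalagan et al. (2015, Theorem 4.4).

**Proposition 10.** *For all positive integers $r$ and $l$, there is a finite digraph without directed cycles of length at most $r$ in which every set of at most $l$ vertices is dominated by some vertex.*

**Theorem 11.** *For all $r\ge2$ and $c\ge1$, and all sufficiently large $k$, there are classes $S_0,\dots,S_{k-1}$ such that*

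(1) *$S_0\cup\dots\cup S_{k-1}=\mathcal R_{0,1}$,*

(2) *$(S_0,\dots,S_{k-1})$ is $r$-wise in $CL^c$,*

(3) *every CM classifying $(S_0,\dots,S_{k-1})$ makes at least $c(c+3)/2$ mind changes on some predicate.*

*Proof.* Informally, we refute the first $c+1$ hypotheses of the machine and then move to a group of labels that dominates all of them. A small subtuple that meets this group has chosen none of the refuted labels, so it still has all its mind changes. A small subtuple that misses the group has no further obligations. Inside the group the construction is repeated with $c-1$.

Formally, we construct an $(r,c)$-tree of depth $c(c+3)/2$ over some finite label set, by induction on $c\ge0$. The theorem then follows from Theorem 2(2). For $c=0$, take one node and one label.

Let $c\ge1$, and let $T'$ be an $(r,c-1)$-tree of depth $(c-1)(c+2)/2$ over $\Lambda'$. Let $D$ be a digraph given by Proposition 10 for $r$ and $l=c+1$. The new labels are the pairs $(z,y)$ with $z$ a vertex of $D$ and $y\in\Lambda'$. We call $z$ the *vertex* of the label.

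*Nodes of length at most $c$.* For $v=x_1\cdots x_i$ with $i\le c$, let $A_v$ consist of all labels whose vertex differs from the vertices of $x_1,\dots,x_i$. This set is nonempty, because some vertex dominates those vertices and $D$ has no loops.

The vertices of a small set $R$ induce an acyclic subgraph of $D$. At the root, let $g(R)$ be an element of $R$ whose vertex receives no arc from any vertex of $R$. At the nodes of length $1,\dots,c$, keep the previous value if it still belongs to $A_v$. Otherwise choose any element of $R\cap A_v$, if there is one.

*Nodes of length at least $c+1$.* For $v=x_1\cdots x_{c+1}$, choose a vertex $u$ dominating the vertices of $x_1,\dots,x_{c+1}$. Make $v$ the root of a copy of $T'$ in which each label $y$ is renamed $(u,y)$. In this copy a small set $R$ is treated as $T'$ treats $R_u=\{y\mid(u,y)\in R\}$. If $R_u$ is empty, all values for $R$ in the copy are undefined.

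Since $u$ is not the vertex of $x_{c+1}$, Condition (1) of Definition 3 holds at $v$. It clearly holds at the other nodes. The depth is
$$c+1+\frac{(c-1)(c+2)}2=\frac{c(c+3)}2 .$$

It remains to check legality. Fix a small set $R$ and a path through $x_1\cdots x_{c+1}$, with dominating vertex $u$.

*Case 1.* $R_u=\emptyset$. Then $R$ has defined values only at the $c+1$ nodes of length at most $c$. So it has at most $c$ changes.

*Case 2.* $R_u\ne\emptyset$. Then $u$ is a vertex of $R$. Hence there is no arc from $u$ to the vertex $z$ of the value chosen for $R$ at the root. It follows that $z$ is not the vertex of any $x_i$, and this value is kept through all nodes of length at most $c$. There is at most one change on entering the copy of $T'$, and there are at most $c-1$ inside it. ☒

**Corollary 12.** *For every $c\ge1$ there are arbitrarily long tuples of classes of predicates that are not in $CL^c$, although all their proper subtuples are.*

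*Proof.* Since $c(c+3)/2>c$, the tuple of Theorem 11 is not in $CL^c$. A minimal subtuple outside $CL^c$ has more than $r$ components. ☒

The construction uses phases of lengths $c+1,c,\dots,2$. The matching upper bound has phases of the same lengths. It uses the paddings already built to speed up the descent, because a set with $j$ changes is exhausted within $c+1-j$ steps.

**Theorem 13.** *If $r\ge2^{8(c+1)^2}$, then $F(k,r,c)\le c(c+3)/2$ for all $k$, with equality for all sufficiently large $k$.*

*Proof.* Equality follows from the upper bound and Theorem 11; for $c=0$ the upper bound suffices. Let $d=c+1$. By monotonicity we may assume $r=2^{8d^2}$. Suppose that there is an $(r,c)$-tree of depth
$$\frac{c(c+3)}2+1=d+(d-1)+\dots+1 .$$
Put $N=2^{6d}$ and $n_j=2^{8d(d-j)}$ for $0\le j\le d$. Note that $2^jn_j\le r$. We construct nodes $v_0,\dots,v_d$ such that

(a) $|v_j|\le\sum_{i<j}(d-i)$,

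(b) $v_j$ has a $(j,n)$-padding for every power of two $n$ with $1\le n\le n_j$.

Since $n_d=1$, the node $v_d$ then has a $(c+1,1)$-padding, which is impossible.

Let $v_0$ be the root. Suppose that $v=v_j$ is given and $j<d$. For every power of two $n\le n_{j+1}$ we have $2n\le n_j$. So Lemma 8, applied to a $(j,2n)$-padding at $v$, provides a random set $Q_n$. Draw these sets independently and let $Z$ be their union. Then $Z$ always meets $A_v$, and
$$|Z|\le2^{j+1}\cdot2n_{j+1}\le2^{2d}n_{j+1}=n_j/N .$$

*Claim.* Some node $w$ within $d-j$ of $v$ satisfies $\Pr[Z\cap A_w\ne\emptyset]\le4^{-d}$.

Suppose not. Let $Z_1,\dots,Z_N$ be copies of $Z$, and let $P$ be a $(j,n_j)$-padding at $v$, all independent. The union of the $Z_i$ meets $A_v$ and has at most $n_j$ elements. Hence the small set
$$R=P\cup Z_1\cup\dots\cup Z_N$$
satisfies $\mathrm{ch}_v(R)\ge j$ with probability at least $4^{-j}$. By (a), there are at least $d-j$ levels below $v$. So, by Lemma 5, the following event $E$ has probability at least $4^{-j}\ge4^{-(d-1)}$:

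> there is a string $u$ over $R$ with $|u|\le d-j$ such that $vu$ is a node and $R\cap A_{vu}=\emptyset$.

Next we bound $\Pr[E]$ from above. An element of $R$ can be specified by an *address*, which names one of the sets $P,Z_1,\dots,Z_N$ and a position in its increasing enumeration. There are at most
$$(2^j-1)n_j+N\cdot(n_j/N)\le r$$
addresses. Thus there are at most $r^{d+1}$ sequences of at most $d-j$ addresses.

Fix such a sequence. Condition on $P$ and on the at most $d$ sets $Z_i$ that it names. This determines whether the addresses spell a string $u$ for which $vu$ is a node, and if so, it determines $u$. At least $N-d$ of the sets $Z_i$ are unaffected by the conditioning. By assumption, each of them misses $A_{vu}$ with probability less than $1-4^{-d}$, independently of the others. Summing over the sequences gives
$$4^{-(d-1)}\le\Pr[E]\le r^{d+1}\exp\bigl(-(N-d)4^{-d}\bigr).$$
We have $(N-d)4^{-d}\ge16^d-1$. Taking logarithms, we obtain
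$$16^d-1\le\bigl(8d^2(d+1)+2(d-1)\bigr)\ln2\le16d^3\ln2<12d^3 .$$
But $d\le2^{d-1}$ yields $12d^3\le12\cdot8^{d-1}\le16^d-1$. This contradiction proves the claim.

Let $v_{j+1}$ be the node $w$ of the claim. It satisfies (a). Every $Q_n$ is contained in $Z$, and so it meets $A_w$ with probability at most $4^{-d}\le4^{-j-1}$. By Lemma 8(2), $Q_n$ is a $(j+1,n)$-padding at $w$. Thus (b) holds as well. ☒

## 8. Conclusions and Open Problems

The freedom to choose among several correct classes changes how a classification problem depends on its parts. When the answer is unique, the need for more than $c$ mind changes is always witnessed by at most $c+2$ classes. When it is not unique and $c\ge1$, the smallest witness can be arbitrarily large. Nevertheless, subtuples of size $2^{c+1}$ bound the number of mind changes independently of the number of classes, and no smaller size does. Sufficiently large subtuples give the optimal bound $c(c+3)/2$. Two questions remain.

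First, what is the least $r$ for which $F(k,r,c)\le c(c+3)/2$ holds for all $k$? By Theorems 4 and 13, it lies between $2^{c+1}$ and $2^{8(c+1)^2}$. In particular, we do not know the worst-case cost at the threshold itself, where Theorem 9 gives only $2^{O(c\log c)}$.

Second, how many classes are needed to force $c(c+3)/2$ mind changes? The number used in Theorem 11 is a product of the sizes of $c$ digraphs from Proposition 10, and we have made no attempt to minimize it.

## 9. References

Anbalagan, Y., Huang, H., Lovett, S., Norin, S., Vetta, A., and Wu, H. (2015), Large supports are required for well-supported Nash equilibria, arXiv:1504.03602.

Apsītis, K., Freivalds, R., Kriķis, M., Simanovskis, R., and Smotrovs, J. (1992), Unions of identifiable classes of total recursive functions, *in* "Analogical and Inductive Inference," Lecture Notes in Artificial Intelligence 642, pp. 99–107, Springer-Verlag.

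Apsītis, K., Freivalds, R., Simanovskis, R., and Smotrovs, J. (2001), Closedness properties in ex-identification, *Theoretical Computer Science* **268**, 367–393.

Barzdin, J., and Freivalds, R. (1972), On the prediction of general recursive functions, *Soviet Mathematics Doklady* **13**, 1224–1228.

Case, J., Kinber, E., Sharma, A., and Stephan, F. (2004), On the classification of recursive languages, *Information and Computation* **192**, 15–40.

Cheng, Y., Jiang, Z., Munagala, K., and Wang, K. (2019), Group fairness in committee selection, arXiv:1905.04438.

Fefferman, C., and Shvartsman, P. (2018), Sharp finiteness principles for Lipschitz selections, *Geometric and Functional Analysis* **28**, 1641–1705.

Fishburn, P.C. (1984), Probabilistic social choice based on simple voting comparisons, *Review of Economic Studies* **51**, 683–692.

Gasarch, W., Pleszkoch, M., Stephan, F., and Velauthapillai, M. (1998), Classification using information, *Annals of Mathematics and Artificial Intelligence* **23**, 147–168.

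Haight, J. (1973), Difference covers which have small $k$-sums for any $k$, *Mathematika* **20**, 109–118.

Hertling, P. (1996), "Unstetigkeitsgrade von Funktionen in der effektiven Analysis," Doctoral dissertation, FernUniversität Hagen.

Littlestone, N., and Warmuth, M. (1986), Relating data compression and learnability, Technical report, University of California, Santa Cruz.

Selivanov, V.L. (2004), Boolean hierarchies of partitions over a reducible base, *Algebra and Logic* **43**, 44–61.

Smith, C.H., Wiehagen, R., and Zeugmann, T. (1997), Classifying predicates and languages, *International Journal of Foundations of Computer Science* **8**, 15–41.

Wiehagen, R., and Smith, C.H. (1995), Generalization versus classification, *Journal of Experimental and Theoretical Artificial Intelligence* **7**, 163–174.
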